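# The Computational Power of Comparison Queries: Polytopes and Consistent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison queries are known to reduce the number of questions needed to learn a halfspace. We show that they can also reduce running time. Our main result is a polynomial time algorithm that learns the intersection of any constant number of halfspaces, over every distribution of bounded precision, from labels and comparisons of random examples. With labels alone, the best known algorithm for two halfspaces takes time $2^{\tilde O(\sqrt d)}$. Our algorithm tolerates persistent Massart noise and an expert who misjudges distances by any constant factor.

We then study an expert whose errors are consistent: having misperceived a point, the expert repeats the mistake in every query about it. We learn a halfspace from such an expert in polynomial time, with polylogarithmically many queries under Massart noise, and with high probability the output mislabels no point at all.

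## 1 Introduction

An active learner has a pool of unlabeled data and pays for each question it asks about the pool. With label queries, this freedom gives no worst case advantage even for halfspaces in the plane. Kane, Lovett, Moran and Zhang [18] obtained exponential savings by also letting the learner *compare* two points, that is, ask which one is more clearly positive. Hopkins, Kane and Lovett [14] extended the savings to a broad family of distributions in high dimension. Hopkins, Kane, Lovett and Mahajan [15] made the method tolerate Massart and Tsybakov noise while keeping it reliable: their learner may abstain, but with high probability it never errs.

These works save queries on a problem that linear programming already solves once the answers are clean. Can comparisons also make a computationally difficult problem easy? We consider two of the main barriers in the study of halfspaces.

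The first is learning an intersection of $k$ halfspaces over an arbitrary distribution. No polynomial time algorithm is known even for $k=2$. Klivans, O'Donnell and Servedio [19] learn intersections of low weight halfspaces by representing them as polynomial threshold functions, but Sherstov [25] showed that two halfspaces on $\{0,1\}^d$ can require degree $\Omega(d)$. Only recently did Alman, Patel and Servedio [2] reach time $2^{\tilde O(\sqrt d)}$ for constant $k$; see also Patel and Vempala [24] for polytopes with a margin. Kwek and Pitt [21] achieve polynomial time at bounded precision, but they need membership queries at synthetic points, which a pool does not provide.

The second barrier is learning a halfspace to arbitrarily small excess error under Massart noise. From labels, this is hard assuming subexponential hardness of LWE [10], and statistical query algorithms need time $d^{\Omega(\log(1/\varepsilon))}$ even over the Gaussian [9]. The algorithms of [15] avoid this difficulty because the answers to different queries are independent, so each label can be checked against many comparisons. An expert who has misread an image offers no such check, since every answer about that image reflects the same misreading. Xu et al. [28] allow correlated comparison errors, but only at a rate that vanishes with $\varepsilon$. Kontonis, Ma and Tzamos [20] address persistent label noise with a different kind of query, which aggregates many labels.

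We show that comparisons overcome both barriers. Both proofs build on *clusters*, sets of points with nearly equal function value. In [15], clusters arise as the obstruction to sorting under Tsybakov noise and are then used for inference. Here we construct them on purpose.

Sections 1.1–1.3 give definitions, results and techniques. Section 2 treats polytopes, and Section 3 treats consistent noise.

### 1.1 Preliminaries

#### 1.1.1 Basic definitions

Examples are drawn from an unknown distribution $D$ on $\mathbb R^d$, where $d\ge2$. The target is a real function $h$, and $x$ is positive if $h(x)>0$. A *label query* asks whether $x$ is positive. A *comparison query* asks whether $h(x)\ge h(x')$. Only drawn examples may be queried, and a repeated query receives the same answer.

With probability $1-\delta$, a *PAC learner* returns a classifier that disagrees with the target on mass at most $\varepsilon$. With probability $1-\delta$, an *ARPU learner* [15] returns a classifier that abstains on mass at most $\varepsilon$ and mislabels no point of $\mathbb R^d$.

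Learners are given the numerical parameters in our statements. Running times are also polynomial in the bit length of the examples, and $\tilde O$ hides factors polylogarithmic in its argument.

As in [14, 15], $\mathcal{ACC}$ is the class of distributions satisfying
$$\Pr[\|x\|>dt]\le c_1/t\qquad\text{and}\qquad\Pr[|\langle v,x\rangle+b|\le t]\le c_2t$$
for all $t>0$, unit vectors $v$ and reals $b$. We treat $c_1,c_2$ as constants. The class contains all isotropic log-concave distributions.

#### 1.1.2 Polytopes

A *$k$-polytope* is a nonempty, possibly unbounded set $P=\{x:\ell_1(x)\le0,\dots,\ell_k(x)\le 0\}$ with each $\ell_i$ affine. Points outside $P$ are positive. We call $V=\max(h,0)$ the *violation*, and consider two ways to measure it:

- *maximum violation*: $h(x)=\max_i\ell_i(x)$;
- *distance*: $V(x)$ is the distance from $x$ to $P$ in some norm, which the learner need not know. An example is the signed Euclidean distance to the boundary.

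We say that $D$ has *range* $B\ge1$ if there is an unknown $R>0$ such that the positive points with $V(x)\notin[2^{-B}R,R]$ have mass at most $\varepsilon/256$. We call these points *exceptional*.

The range plays the role of bit complexity. On $\{0,1\}^d$ with $b$-bit integer coefficients, maximum violation has range $O(b+\log d)$. For $D\in\mathcal{ACC}$ and unit normals, maximum violation and Euclidean distance both have range $O(\log(dk/\varepsilon))$. Indeed, $V$ is then $1$-Lipschitz and $\Pr[0<V\le t]\le kc_2t$.

#### 1.1.3 Noise

Call a pair of points *$\kappa$-far* if one violation exceeds $\kappa$ times the other. In particular, a positive and a negative point are always far.

**Definition 1.1 (Independent noise).** The oracles have *independent $(\lambda,\kappa)$-noise*, where $\kappa\geq 1$, if every sample has a linear order $\prec$ that ranks all $\kappa$-far pairs correctly and for which the following hold, conditionally on the sample.

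1. All answers are independent.
2. Each label is correct with probability at least $\frac12+\lambda$.
3. Each comparison agrees with $\prec$ with probability at least $\frac12$, and with probability at least $\frac12+\lambda$ if the pair is $\kappa$-far.

The oracles are *noiseless* if all these probabilities equal $1$.

The Massart model of [15] is included with $\kappa=1$. Its generalized Tsybakov model with margin $\gamma$ and lower bias function $g_L$ is included with $\kappa=2$ and $\lambda=g_L(\gamma)$.

**Definition 1.2 (Consistent noise).** Each example $x$ comes with a hidden *perceived value* $z$, and the pairs $(x,z)$ are i.i.d. All queries are answered using $z$ in place of $h(x)$. We require that $h(x)$ be a median of $z$ given $x$. A point $x$ is *$(\lambda,\rho)$-sharp* if
$$\Pr[z\ge h(x)-\rho\mid x]\ge\tfrac12+\lambda\qquad\text{and}\qquad\Pr[z\le h(x)+\rho\mid x]\ge\tfrac12+\lambda .$$

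The median condition is that of Manski's binary choice model [22]. The main example is *consistent Massart noise*: given $x$, we have $z=h(x)$ with probability at least $\frac12+\lambda$, and $z$ is arbitrary otherwise. Every point is then $(\lambda,0)$-sharp.

In both models, two draws of the same point count as different examples. This matters only when $D$ has atoms, and without it learning can be impossible [15].

#### 1.1.4 Uniform convergence

We use the relative VC inequality [7, Theorem 5.1]. Let $\mathbb P_m$ be the empirical measure of $m$ draws from $\mathbb P$. With probability $1-\delta$, every set $A$ in a family of VC dimension $v$ satisfies
$$|\mathbb P(A)-\mathbb P_m(A)|\le\sqrt{\Gamma\,\mathbb P(A)}+\Gamma,\qquad \Gamma=O\Big(\frac{v\log m+\log(1/\delta)}m\Big).\tag{1}$$
A fixed Boolean combination of $J$ halfspaces in $\mathbb R^N$ has VC dimension $O(NJ\log 2J)$ [6]. A polynomial of degree $\Delta$ is a linear function of at most $2d^\Delta$ monomials.

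### 1.2 Our Results

#### 1.2.1 Polytopes

**Theorem 1.3 (Comparisons $\Rightarrow$ polytopes in polynomial time).** Let $P$ be a $k$-polytope, let $D$ be any distribution with range $B$, and let the oracles have independent $(\lambda,\kappa)$-noise. Then $P$ is PAC-learnable in time
$$\mathrm{poly}\big(d^\Delta,\,B,\,1/\lambda,\,1/\varepsilon,\,\log(1/\delta)\big),$$
where

- (a) $\Delta=k$ for maximum violation with $\kappa=1$;
- (b) $\Delta=O(k\log (2k)\log (2\kappa))$ for maximum violation with any $\kappa$;
- (c) $\Delta=2^{O(k)}\log (2\kappa)$ for distance in any norm.

With noiseless oracles, the learner uses $\tilde O(d^\Delta B\,\varepsilon^{-1}\log\frac1\delta)$ labels and only $\tilde O(d^\Delta B\log\frac1\varepsilon\log\frac1\delta)$ comparisons.

For constant $k$ and $\kappa$ this is polynomial time, even when the margin is exponentially small. The learner is improper. Since $D$ is arbitrary, parts (a) and (b) extend to intersections of polynomial threshold functions by passing to monomials.

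Two lower bounds show what can be expected. The first concerns the exponent.

**Lemma 1.4.** Consider maximum violation with $B=1$, and suppose each example comes with the exact value $h(x)$. For $k\le d^{1/4}$, a statistical query algorithm achieving error $1/4$ needs $d^{\Omega(k)}$ queries or tolerance $d^{-\Omega(k)}$. Moreover, any learner for $(k+1)$-polytopes yields a learner for $k$-term DNF from labels alone, in the same time.

So the exponent in (a) cannot be made $o(k)$ by statistical queries. By any other method, it would give a $d^{o(k)}$ algorithm for $k$-term DNF, which to our knowledge is open.

The second bound shows that the reliability and the small total query count of [15] are unavailable once $k\ge2$.

**Lemma 1.5.** Consider $2$-polytopes in $\mathbb R^2$ with maximum violation, $B=1$ and noiseless oracles. PAC learning with $\delta=1/2$ needs $\Omega(1/\varepsilon)$ queries in total. No fixed number of queries suffices for ARPU learning with $\varepsilon=1/2$ and $\delta=1/10$.

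#### 1.2.2 Consistent noise

For a single halfspace we keep both of those guarantees. We write $h(x)=\langle h,x\rangle$ with $\|h\|\le1$, and handle an offset by adding a coordinate.

**Theorem 1.6 (ARPU learning under consistent noise).** There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1]$ and $\beta=\lceil8d\ln(3/\gamma)\rceil$. Call $x$ *clear* if $\|x\|\le1$, $|h(x)|\ge\gamma$, and $x$ is $(\lambda,c\gamma/\beta^4)$-sharp. Let $D$ be any distribution under which clear points have mass at least $1-c\varepsilon/\beta^5$. Then $h$ is ARPU-learnable under consistent noise in time $\mathrm{poly}(\beta,1/\lambda,1/\varepsilon,\log(1/\delta))$, with query complexity
$$\tilde O\Big(\frac{d^2\beta^5}{\lambda^2}\log\frac1\varepsilon\log\frac1\delta\Big).$$

**Corollary 1.7.** Non-homogeneous halfspaces are ARPU-learnable in the following settings. We suppress the dependence on $\delta$.

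1. Under consistent Massart noise and any $D$ on $\{0,1\}^d$, when $h$ has $b$-bit integer coefficients and no zero on the cube. The time is $\mathrm{poly}(d,b,1/\lambda,1/\varepsilon)$, with $\mathrm{poly}(d,b)\cdot\tilde O(\lambda^{-2}\log\frac1\varepsilon)$ queries.
2. Under consistent Massart noise and any $D\in\mathcal{ACC}$. The time is $\mathrm{poly}(d,1/\lambda,1/\varepsilon)$, with $\mathrm{poly}(d,\log\frac1\varepsilon)\cdot\tilde O(\lambda^{-2})$ queries.
3. Under any $D\in\mathcal{ACC}$ and consistent Tsybakov noise. This means that $h$ has a unit normal and, for fixed $m,a,t_0>0$, every point is $(mt^a,t)$-sharp for all $t\le t_0$. The time is $\mathrm{poly}(d,1/\varepsilon)$.

Part 2 includes the Gaussian, where the label-only lower bound of [9] applies. The factor $\lambda^{-2}$ is necessary: if $h$ is constant on the support and $z=\pm h$, each query reveals at most two tosses of a coin with bias $\lambda$.

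Our noise model and that of [15] are formally incomparable. Their Massart query bound has a better dependence on $d$. On the other hand, their Massart running time has $\tilde O(\lambda^{-5})$ in the exponent, and their Tsybakov algorithm takes exponential time.

### 1.3 Techniques

#### 1.3.1 One scale at a time

The standard way to represent an intersection of halfspaces by a polynomial is to approximate each sign by a rational function [23, 3, 19]. The degree grows with the number of scales that the $\ell_i$ occupy.

Suppose instead that we only need to separate $P$ from the points whose violation is about $r$. On both sets, every $\ell_i$ is at most about $r$. The $\ell_i$ may still be negative at many scales, but a rational function with a pole just above this level sends all negative values into a bounded interval. The degree then does not depend on the number of scales. Sorting makes each scale a consecutive run, and linear programming finds a separator for each run. Products of $k$ affine forms also appear in generalized PCA [27], where the data lie exactly on $k$ hyperplanes.

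#### 1.3.2 Regression from ranks

Under consistent noise, sorting does not produce clusters, since misperceived points can enter any run. Given the numbers $z$, one could use absolute loss regression, as Diakonikolas, Park and Tzamos [11] do. We see only their order.

We use a median version of the Isotron of Kalai and Sastry [17], and show that it competes with every linear function for *every* numerical scale compatible with that order. The closest prior analysis is that of Hu, Tian and Yang [16], whose guarantee holds simultaneously over link functions. We then combine this step with outlier removal [4, 12], also used for Massart noise in [8], to find ellipsoids on which $h$ has one sign everywhere. As in [15, 18], we label these regions and repeat on what is left.

## 2 Polytopes

### 2.1 Lower Bounds

In each construction $h$ takes only the values $\pm1$ on the support. Values and comparisons therefore reveal nothing beyond labels.

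*Proof of Lemma 1.4.* Map a uniform $u\in\{0,1\}^n$ to $x=(u_iu_j)_{i\le j}$, where $n=\Theta(\sqrt d)$. For $S\subseteq[n]$ of size $2k$, let $s=\sum_{i\in S}u_i$. The functions
$$\ell_j=1-2\big(s-(2j-1)\big)^2,\qquad j=1,\dots,k,$$
are affine in $x$. Their maximum is $1$ when $s$ is odd and $-1$ when $s$ is even. This gives $M=\binom n{2k}=d^{\Omega(k)}$ pairwise uncorrelated targets. By [5], learning such a family with tolerance $M^{-1/3}$ takes $\Omega(M^{1/3})$ statistical queries.

For a $k$-term DNF on $\{0,1\}^d$, let $\ell_0=-1$, and let $\ell_j$ be one minus twice the number of false literals in term $j$. Then $\max_j\ell_j$ is the $\pm1$ value of the formula. ∎

*Proof of Lemma 1.5.* Let $D$ be uniform on the vertices $v_1,\dots,v_n$ of a regular polygon. Choose an affine $\ell_j$ equal to $1$ at $v_j$ and at most $-1$ at the other vertices. The target is $\max(-1,\ell_j)$ for a uniform $j$. Couple the run of a $q$-query learner with its run on the target $h\equiv-1$. The two runs coincide unless the latter queries $v_j$, which has probability at most $2q/n$.

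For $n=\lfloor1/(2\varepsilon)\rfloor$, a PAC learner must identify $j$. It succeeds with probability at most $(2q+1)/n$, so $q=\Omega(1/\varepsilon)$.

On $h\equiv-1$, an ARPU learner labels at least half the vertices negative with probability at least $9/10$. On the random target it therefore errs with probability at least $9/20-2q/n$. This exceeds $1/10$ for large $n$. ∎

### 2.2 Clusters Have Low Degree

A polynomial *separates* a set $C$ from $P$ if it is positive on $C$ and negative on $P$. In the next two lemmas, $h=\max_{i\le k}\ell_i$ and $r>0$.

**Lemma 2.1 (Narrow clusters).** A polynomial of degree at most $k$ separates $\{x: r\le h(x)<(1+\frac1k)r\}$ from $P$.

*Proof.* Let $a_i=1-\ell_i/((1+\frac1k)r)$. All $a_i$ are positive on both sets. On $P$ each $a_i\ge1$, so $\sum_i1/a_i\le k$. On the cluster some $a_i\le\frac1{k+1}$, so $\sum_i1/a_i\ge k+1$. Hence
$$\Big(\prod_ia_i\Big)\Big(\sum_i\frac1{a_i}-k-\frac12\Big)$$
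is a separating polynomial. ∎

Imprecise comparisons produce wider clusters. For these we use Newman's rational function [23] after a change of variable.

**Lemma 2.2 (Wide clusters).** For $K\ge1$, a polynomial of degree $O(k\log(2k)\log(2K))$ separates $\{x:r\le h(x)\le Kr\}$ from $P$.

*Proof.* Rescale so that $r=1$. For $t\le K$, put
$$u(t)=\frac{2t-1}{4K-2t}.$$
This maps $(-\infty,0]$ into $[-1,-\frac1{4K}]$, and $[1,K]$ into $[\frac1{4K},1]$.

Let $m=\lceil\log_24K\rceil$ and $N(u)=\prod_{j=0}^m(u+2^{-j})$. For $u\in[\frac1{4K},1]$, each ratio $|2^{-j}-u|/(2^{-j}+u)$ is at most $1$. The ratio is at most $1/3$ for a $j$ with $2^{-j}\le u\le2^{1-j}$. Thus $|N(-u)|\le N(u)/3$.

With $q=\lceil\log_94k\rceil$, define
$$\psi(t)=\frac{N(u(t))^{2q}}{N(u(t))^{2q}+N(-u(t))^{2q}} .$$
The denominator is positive because $N(u)$ and $N(-u)$ have no common root. We have $\psi\ge0$ on $(-\infty,K]$, $\psi\le\frac1{4k}$ on $(-\infty,0]$, and $\psi\ge\frac9{10}$ on $[1,K]$. Every $\ell_i$ is at most $K$ on both sets. So $\sum_i\psi(\ell_i)-\frac12$ is negative on $P$ and positive on the cluster.

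Multiply the numerator and denominator of $\psi$ by $(4K-2t)^{2q(m+1)}$. This writes $\psi=a/b$ with polynomials of degree at most $2q(m+1)$ and $b>0$ on $(-\infty,K]$. The required polynomial is $\prod_ib(\ell_i)\cdot(\sum_i\psi(\ell_i)-\frac12)$. ∎

Near a sharp corner, the distance to $P$ can be arbitrarily larger than the maximum violation. Adding redundant constraints removes this gap.

**Lemma 2.3 (Distances).** Let $V$ be the distance to a $k$-polytope $P$ in any norm. There are at most $6^k$ affine functions whose maximum $g$ satisfies $g\le V$ everywhere and $g\ge V/2$ outside $P$.

*Proof.* Let $w_i$ be the gradient of $\ell_i$, and let $\|\cdot\|_*$ be the dual norm. Consider each $S\subseteq[k]$ that is the set of tight constraints at some point of $P$. Choose a $\frac12$-net, in the dual norm, inside
$$\{u\in\operatorname{cone}(w_i:i\in S):\|u\|_*=1\}.$$
By the volume bound, $5^{|S|}$ points suffice, for a total of at most $6^k$. For each net point $u$, let $g_u(x)=\langle u,x\rangle-\max_{y\in P}\langle u,y\rangle$. This maximum is attained at every point of $P$ where the constraints in $S$ are tight. For all $y\in P$ we have $g_u(x)\le\langle u,x-y\rangle\le\|x-y\|$, so $g_u\le V$.

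Now let $x\notin P$ have a nearest point $y\in P$, with tight set $S$. Separating $P$ from the open ball of radius $V(x)$ around $x$ gives a vector $u$ with $\|u\|_*=1$ such that $\langle u,x-y\rangle=V(x)$ and $y$ maximizes $\langle u,\cdot\rangle$ on $P$. By Farkas' lemma, $u\in\operatorname{cone}(w_i:i\in S)$. A point $u'$ of the net for $S$ within distance $\frac12$ of $u$ satisfies $g_{u'}(x)=\langle u',x-y\rangle\ge V(x)/2$. ∎

### 2.3 Covering by Clusters

Call an ordering of a sample *valid* if $V(x')\le\kappa^2V(x)$ whenever $x'$ comes after $x$. Noiseless comparisons give a valid ordering.

**Algorithm 1.** The input is $n$ labeled examples, with access to a valid ordering. Let $I$ be the negative examples and $U$ the positive ones. While $|U|>\varepsilon n/2$, and for at most $\lceil\log_2(2/\varepsilon)\rceil$ rounds, do the following.

**Step 1:** Draw a multiset $W$ of $t$ uniform points of $U$. Sort it, and discard the first $t/8$ and the last $t/8$ points.

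**Step 2:** By linear programming, find the longest prefix of the remaining list for which some polynomial $p$ of degree at most $\Delta$ has $p\ge1$ on the prefix and $p\le0$ on $I$. Store $p$, delete the prefix, and repeat until the list is empty. Abort if no nonempty prefix works.

**Step 3:** Remove from $U$ all points at which a stored polynomial is positive.

The output labels $x$ positive exactly when some stored polynomial is positive at $x$.

**Lemma 2.4.** Let $\Delta$ be as in Theorem 1.3, and suppose exceptional points have mass at most $\varepsilon/64$. Take $n=\tilde O(d^\Delta B/\varepsilon)$ and $t=\tilde O(d^\Delta B+\log\log(4/\varepsilon))$ sufficiently large, with $t$ divisible by $8$. With probability $19/20$ over an i.i.d. sample and its own random choices, Algorithm 1 has error at most $\varepsilon$ when given the correct labels and any valid ordering.

*Proof.* By a Chernoff bound, with probability $99/100$ the sample has at most $\varepsilon n/32$ exceptional points. In any round these form at most $1/16$ of $U$. So, with probability $99/100$, in every round $W$ has at most $t/8$ exceptional points.

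We claim that each round stores at most $J=kB+2\log_2\kappa+1$ polynomials. For $x\in W$, let $\tilde V(x)$ be the largest violation among $x$ and the points of $W$ after it. Then $\tilde V$ is nonincreasing along the order, and $V\le\tilde V\le\kappa^2V$. The points with $\tilde V>\kappa^2R$ form a prefix, and those with $\tilde V<2^{-B}R$ form a suffix. All of them are exceptional, so Step 1 discards them.

In case (a), $\tilde V=V$. Since $(1+\frac1k)^k\ge2$, the remaining list splits into at most $kB+1$ consecutive runs, each contained in a cluster of Lemma 2.1.

In cases (b) and (c), split the range of $\tilde V$ into at most $B+2\log_2\kappa+1$ intervals of the form $[r,2r)$. On the corresponding run, $V\in[r/\kappa^2,2r]$. In case (b), apply Lemma 2.2 with $K=2\kappa^2$. In case (c), apply it to the functions of Lemma 2.3 with $K=4\kappa^2$.

Thus in every case the list has a partition into at most $J$ runs that are separable from $I$ in degree $\Delta$. Subsets of separable sets are separable, so the greedy partition of Step 2 has at most $J$ runs. This proves the claim.

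The polynomials stored in a round cover $3/4$ of $W$. The union of their positive sets belongs to a family of VC dimension $\tilde O(d^\Delta B)$. By (1), with probability $99/100$, every round covers at least half of $U$.

The output therefore errs on at most $\varepsilon n/2$ sample points. It is a union of at most $J\lceil\log_2(2/\varepsilon)\rceil$ polynomial threshold sets. A final application of (1), with $\Gamma\le\varepsilon/100$ and failure probability $1/100$, bounds its true error by $\varepsilon$. ∎

### 2.4 Independent Noise

It remains to supply correct labels and a valid ordering. Following [15], we use a large sample to clean a small one. We replace their noisy sorting step by a convex program. It rests on the fact that the sign matrix of a linear order has small nuclear norm, which Hazan, Kale and Shalev-Shwartz [13] used in online learning.

**Lemma 2.5 (Cleaning).** Under independent $(\lambda,\kappa)$-noise, one can output $n$ i.i.d. examples, together with labels and an ordering, in time $\mathrm{poly}(n,1/\lambda)$. With probability $97/100$, all the labels are correct and the ordering is valid.

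*Proof.* Let $s=O(\lambda^{-2}\log(1/\lambda))$ be sufficiently large, and let $n_1=100ns$. Let $N=\tilde O(n_1^4/\lambda^2)$ be a sufficiently large power of two. Draw $N$ examples and condition on them.

*Comparisons.* Query all pairs, and record the answers in an antisymmetric sign matrix $Y$. Let $X^*$ be the sign matrix of $\prec$. Recursively halving the order writes $X^*$ as a sum of $\log_2N$ block diagonal matrices. A block of size $2b$ has two nonzero singular values, both equal to $b$. So the nuclear norm of $X^*$ is at most $\tau=N\log_2N$.

Let $X$ maximize $\langle Y,X\rangle$, to within additive error $1$, among antisymmetric matrices with entries in $[-1,1]$ and nuclear norm at most $\tau$. This convex program is solvable in polynomial time. Since $X^*$ is feasible,
$$\langle\mathbb EY,X^*-X\rangle\le\langle Y-\mathbb EY,X-X^*\rangle+1\le2\tau\|Y-\mathbb EY\|_{\mathrm{op}}+1 .$$
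The left side equals $\sum_{i\ne j}(X^*_{ij}\,\mathbb EY_{ij})(1-X^*_{ij}X_{ij})$. Every term is nonnegative, and a far pair with $X^*_{ij}X_{ij}\le0$ contributes at least $2\lambda$. The entries of $Y-\mathbb EY$ above the diagonal are independent, centered and bounded, so its expected operator norm is $O(\sqrt N)$ [26, Section 4.4].

Orient each pair by the sign of $X$, breaking ties arbitrarily. The expected fraction of pairs that are far and wrongly oriented is $O(\log N/(\lambda\sqrt N))$. Hence, with probability $99/100$, a uniform subset of $n_1$ examples contains no such pair. Assume this event.

*Ordering.* We order this subset as in [1]: repeatedly output and remove a point with the most wins among those remaining. Such a point beats every other remaining point directly or through one intermediary, since otherwise that other point would have more wins. Whenever $x$ beats $x'$, we have $V(x')\le\kappa V(x)$. So the ordering is valid. In particular, all positive points precede all negative ones.

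*Labels.* Query the $n_1$ labels, and choose the cut in the ordering that disagrees with the fewest answers. The label noise is independent of the ordering. A cut $j$ places from the true one can be chosen only if at least half of the $j$ labels in between are wrong. This has probability at most $e^{-2\lambda^2j}$. Summing over $j>s$, the chosen cut mislabels at most $s$ points with probability $99/100$.

Finally, output $n$ of the $n_1$ points, chosen uniformly. They avoid the mislabeled points with probability at least $1-ns/n_1=99/100$. Their indices were chosen independently of the data, so they are i.i.d. from $D$. ∎

*Proof of Theorem 1.3.* Run Algorithm 1 with accuracy $\varepsilon/4$ on the output of Lemma 2.5. By Lemma 2.4 and a union bound, its error is at most $\varepsilon/4$ with probability at least $9/10$.

Take the majority vote of $O(\log(1/\delta))$ independent runs, where an aborted run votes negative. With probability $1-\delta$, at least $3/4$ of the runs succeed. Wherever the vote is wrong, at least a quarter of all runs are successful runs that err there. By Markov's inequality, this happens on mass at most $\varepsilon$.

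**Time Complexity:** Each run solves one convex program and polynomially many linear programs, all of size $\mathrm{poly}(d^\Delta,B,1/\lambda,1/\varepsilon)$.

**Query Complexity:** With noiseless oracles we skip Lemma 2.5. A run then uses $n$ labels, and $O(t\log t)$ comparisons in each of $O(\log(1/\varepsilon))$ rounds. ∎

## 3 Consistent Noise

We now prove Theorem 1.6. We first learn a function that orders new points nearly as $h$ does, and then use it to find regions that can be labeled without error.

### 3.1 Regression from Ranks

In the following deterministic lemma, the algorithm is given neither $\Lambda$ nor $h$.

**Lemma 3.1.** Let $x_1,\dots,x_m$ lie in the unit ball, and let $r_1,\dots,r_m$ be a permutation of $1,\dots,m$. In time $\mathrm{poly}(m,d,T)$ one can compute functions $f_1,\dots,f_T$, each a nondecreasing function of a linear form, with the following property. For every nondecreasing $\Lambda:\mathbb R\to\mathbb R$ and every $\|h\|\le1$,
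$$\frac1{Tm}\sum_{t,i}\big|\Lambda(r_i)-\Lambda(f_t(x_i))\big|\le\frac1m\sum_i\big|\Lambda(r_i)-h(x_i)\big|+\frac1{\sqrt T}.$$

*Proof.* Start with $w_1=0$. In iteration $t$, minimize $\sum_i|r_i-a_i|$ over the cone
$$\mathcal K=\{a\in\mathbb R^m:a_i\le a_j\text{ whenever }\langle w_t,x_i\rangle\le\langle w_t,x_j\rangle\}.$$
Let $a$ be a minimizer. Let $f_t$ be a nondecreasing step function of $\langle w_t,x\rangle$ with $f_t(x_i)=a_i$. The dual linear program gives $s\in[-1,1]^m$ with
$$s_i(r_i-a_i)=|r_i-a_i|\quad\text{for all }i,\qquad\langle s,a'-a\rangle\le0\quad\text{for all }a'\in\mathcal K.$$
Set $v_t=\frac1m\sum_is_ix_i$ and $w_{t+1}=w_t+v_t$.

Taking $a'_i=a_i+\langle w_t,x_i\rangle$ shows that $\langle v_t,w_t\rangle\le0$. Since $\|v_t\|\le1$, induction gives $\|\sum_tv_t\|=\|w_{T+1}\|\le\sqrt T$.

For small $\eta>0$, both vectors $a'_i=a_i\pm\eta\Lambda(a_i)$ lie in $\mathcal K$, since they preserve all ties and strict inequalities among the $a_i$. Hence $\sum_is_i\Lambda(a_i)=0$. By monotonicity, $s_i(\Lambda(r_i)-\Lambda(a_i))=|\Lambda(r_i)-\Lambda(a_i)|$. Therefore
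$$\sum_i|\Lambda(r_i)-\Lambda(a_i)|=\sum_is_i\Lambda(r_i)\le\sum_i|\Lambda(r_i)-h(x_i)|+m\langle h,v_t\rangle .$$
Averaging over $t$ completes the proof. ∎

**Lemma 3.2.** Let $\nu$ be a distribution on the unit ball, and let $\|h\|\le1$. Suppose the noise is consistent, and all but an $\alpha/32$ fraction of $\nu$ is $(\lambda,\alpha/32)$-sharp. With $\tilde O\big(\frac{d+\log(1/\delta)}{\alpha\lambda^2}\big)$ queries, and in polynomial time, one can compute $F:\mathbb R^d\to\mathbb R$ and $\hat y:\mathbb R^d\to\{\pm1\}$ with the following property. With probability $1-\delta$, there is a nondecreasing $\Lambda:\mathbb R\to[-1,1]$ such that $g=\Lambda\circ F$ satisfies
$$\mathbb E_\nu|g-h|\le\alpha\qquad\text{and}\qquad\hat y(x)\,g(x)\ge0\ \text{ for all }x.$$

*Proof.* Draw $m$ examples, query their labels, and sort them in increasing order. Apply Lemma 3.1 to their ranks $r_i$, with an odd $T\ge(8/(\alpha\lambda))^2$. Let $F$ be the pointwise median of the $f_t$.

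Let $\bar z$ denote $z$ clipped to $[-1,1]$. For real $a$, let $i(a)$ be the example of rank $\min(m,\max(1,\lceil a\rceil))$. Put $\Lambda(a)=\bar z_{i(a)}$, and let $\hat y(x)$ be the queried label of example $i(F(x))$. Then $\hat y\,g\ge0$ everywhere.

Let $f$ be any nondecreasing function of a linear form with values in $[-1,1]$. For $\theta\in(-1,1)$, let $A_\theta$ be the set of pairs $(x,z)$ for which $\mathbf 1[f(x)>\theta]\ne\mathbf 1[h(x)>\theta]$. Split it into $A_\theta^+$, where $\mathbf 1[z>\theta]=\mathbf 1[h(x)>\theta]$, and the remainder $A_\theta^-$. Then
$$|f-h|=\int_{-1}^1\mathbf 1_{A_\theta}\,d\theta,\qquad|\bar z-f|-|\bar z-h|=\int_{-1}^1\big(\mathbf 1_{A^+_\theta}-\mathbf 1_{A^-_\theta}\big)\,d\theta .$$

Given $x$, the value $z$ lies on the same side of $\theta$ as $h(x)$ with probability at least $\frac12$. The probability is at least $\frac12+\lambda$ if $x$ is sharp and $|h(x)-\theta|>\alpha/32$. Writing $e(f)=\mathbb E_\nu|f-h|$, we obtain
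$$\int_{-1}^1\big(\mathbb P(A_\theta^+)-\mathbb P(A_\theta^-)\big)\,d\theta\ge2\lambda\big(e(f)-\alpha/8\big).$$

Each $A_\theta^\pm$ is a Boolean combination of three halfspaces in $\mathbb R^{d+1}$. By (1), with probability $1-\delta$, all such sets satisfy $|\mathbb P(A)-\mathbb P_m(A)|\le\lambda\mathbb P(A)+\Gamma/\lambda$. Choose $m$ so that $\Gamma\le\alpha\lambda^2/32$. Then, simultaneously for all $f$,
$$\frac1m\sum_i\big(|\bar z_i-f(x_i)|-|\bar z_i-h(x_i)|\big)\ge\lambda e(f)-\frac{\lambda\alpha}4-\frac{4\Gamma}\lambda\ge\lambda\Big(e(f)-\frac{3\alpha}8\Big).$$

Apply this to $f=\Lambda\circ f_t$. Since $\Lambda(r_i)=\bar z_i$, Lemma 3.1 bounds the average of the left side over $t$ by $\lambda\alpha/8$. So the average of $e(\Lambda\circ f_t)$ is at most $\alpha/2$. At each $x$, at least half the values $\Lambda(f_t(x))$ are as far from $h(x)$ as their median $g(x)$. Hence $\mathbb E_\nu|g-h|\le\alpha$. ∎

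### 3.2 Reliable Clusters

An additive error $\alpha$ is useful only if many values of $h$ are large relative to its norm. We arrange this with a regularized form of outlier removal [4, 12].

**Lemma 3.3 (Outlier removal).** Let $\mu$ be a distribution on the unit ball with $\mu(|h|\ge\gamma)\ge3/4$. From $\mathrm{poly}(\beta,\log(1/\delta))$ unlabeled examples, one can efficiently compute an origin-centered ellipsoid $E$ with the following property. Let $H=\max_E|h|$. With probability $1-\delta$,
$$\mu(E)\ge\frac12,\qquad\mathbb E_\mu[h^2\mid E]\ge\frac{H^2}{4\beta},\qquad\gamma\le H\le\sqrt{2\beta}\sup_{\operatorname{supp}\mu}|h| .$$

*Proof.* Begin with a sample $A$ of $N$ points. Keeping $N$ fixed, maintain
$$M=\frac{\gamma^2}4I+\frac1N\sum_{x\in A}xx^\top .$$
While some $x\in A$ has $x^\top M^{-1}x>\beta$, remove it from $A$. A removal multiplies $\det M$ by $1-x^\top M^{-1}x/N\le e^{-\beta/N}$. The determinant always lies between $(\gamma^2/4)^d$ and $(1+\gamma^2/4)^d$, so at most $N/4$ points are removed. Output $E=\{x:x^\top M^{-1}x\le\beta\}$, which contains the final $A$.

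With high probability, half the original sample has $|h|\ge\gamma$, and so at least $N/4$ such points remain in $A$. Thus $H\ge\gamma$, and $Q=\frac1N\sum_{x\in A}h(x)^2$ is at least $\gamma^2/4$. It follows that $H^2=\beta\,h^\top Mh\le2\beta Q$. This gives the upper bound on $H$. It also shows that the empirical mean of $\mathbf 1_Eh^2/H^2$ is at least $1/(2\beta)$.

Ellipsoids, and their intersections with sets $\{|h|>u\}$, have VC dimension $O(d^2)$. By (1), their true and empirical masses differ by at most $1/(4\beta)$. This gives $\mu(E)\ge\frac12$. Integrating over the level sets of $h^2/H^2$ gives the second claim. ∎

Fix the parameters
$$p=\frac1{16\beta},\qquad\sigma=\sqrt p,\qquad J=\frac{32d}p,\qquad\alpha=\frac{\sigma^5}{1000d}.$$

**Algorithm 2.** The input is a distribution $\mu$ on the unit ball.

**Step 1:** Compute $E$ by Lemma 3.3, and let $\nu$ be $\mu$ conditioned on $E$. Change coordinates so that $E$ is the unit ball.

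**Step 2:** Compute $F$ and $\hat y$ for $\nu$ by Lemma 3.2. Draw a fresh unlabeled sample $S\sim\nu^N$, where $N=\mathrm{poly}(\beta,\log(1/\delta))$ is a sufficiently large multiple of $J/p$.

**Step 3:** For each sign $s\in\{\pm1\}$, let $S_s$ be the $pN$ points of $S$ with the largest values of $sF$. Split $S_s$ into $J$ equal blocks, consecutive in the order of $F$, with means $\bar x_1,\dots,\bar x_J$. Let $\Sigma$ be the average of the blocks' covariance matrices. Output
$$C_s=E\cap\bigcup_j\big\{\bar x_j+\Sigma^{1/2}u:\|u\|^2\le2d\big\}.$$

**Step 4:** *Certify* the sign $s$ if $\hat y=-s$ on at most $pN/2$ points of $S$.

Call a set *$s$-safe* if, for some $H_0>0$, all of its points satisfy $\sigma H_0/2\le s\,h(x)\le H_0$.

**Lemma 3.4.** Suppose $c$ is small enough and clear points have $\mu$-mass at least $1-\alpha/64$. With probability $1-3\delta$, Algorithm 2 satisfies the following.

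1. Both sets $C_s$ have $\mu$-mass at least $p/8$.
2. For at least one $s$, the set $C_s$ is $s$-safe.
3. If $s$ is certified, then $C_s$ is $s$-safe.
4. If $\mu$ is supported on an $s$-safe set, then $s$ is certified.

*Proof.* Divide $h$ and $z$ by $H$. This changes no answer, and makes $\|h\|=1$ in the new coordinates. We have $H\ge\gamma$, $c/\beta^4\le\alpha/32$ and $\mu(E)\ge\frac12$, so Lemma 3.2 applies. Let $g$ be the function it provides.

Since $\mathbb E_\nu h^2\ge4p$ and $|h|\le1$ on $E$, we have $\nu(|h|\ge\sigma)\ge3p$. By Hoeffding's inequality we may assume
$$\sum_{x\in S}|g(x)-h(x)|\le2\alpha N,\qquad\#\{x\in S:|h(x)|\ge\sigma\}\ge\tfrac52pN.\tag{2}$$
By (1), we may also assume that $S$ estimates the $\nu$-mass of every union of $J$ ellipsoids to within $p/4$.

*Part 1.* Each point in block $j$ can be written as $\bar x_j+\Sigma^{1/2}u$ with $u$ in the range of $\Sigma$. The average of $\|u\|^2$ over $S_s$ equals the rank of $\Sigma$, which is at most $d$. By Markov's inequality, $C_s$ contains half of $S_s$. Hence $\nu(C_s)\ge p/4$ and $\mu(C_s)\ge p/8$.

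*Part 2.* Call $s$ *heavy* if $sh\ge\sigma$ on at least $\frac54pN$ points of $S$. By (2), some sign is heavy. We show that $C_s$ is $s$-safe for every heavy $s$. By symmetry, take $s=+1$.

By (2), at most $16\alpha N/\sigma\le pN/4$ points have $|g-h|>\sigma/8$. So at least $pN$ points have $g\ge7\sigma/8$. Since $g$ is nondecreasing in $F$, we get $g\in[7\sigma/8,1]$ on all of $S_{+1}$. Each block has $pN/J$ points, and $h$ is linear, so
$$h(\bar x_j)\ge\frac{7\sigma}8-\frac{2\alpha J}p\ge\frac{3\sigma}4 .$$

The ranges of $g$ on the blocks have total length at most $1$. The average over blocks of the variance of $g$ is therefore at most $1/(4J)$. Also, $(h-g)^2\le2|h-g|$, so the mean of $(h-g)^2$ over $S_{+1}$ is at most $4\alpha/p$. Thus
$$h^\top\Sigma h\le\frac2{4J}+\frac{8\alpha}p\le\frac{\sigma^2}{32d}.$$
On the ellipsoid around $\bar x_j$, we have $|h(x)-h(\bar x_j)|\le\sqrt{2d\,h^\top\Sigma h}\le\sigma/4$. So $\sigma/2\le h\le1$ on all of $C_{+1}$.

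*Part 3.* Suppose $s$ is certified. A point with $sh\le-\sigma$ has either $\hat y=-s$ or $|g-h|\ge\sigma$. There are at most $pN/2+2\alpha N/\sigma\le pN$ such points in $S$. By (2), $s$ is heavy, and the argument of Part 2 applies.

*Part 4.* Before rescaling, let $\sigma H_0/2\le sh\le H_0$ on the support of $\mu$. Lemma 3.3 gives $H\le\sqrt{2\beta}H_0$. After rescaling, $sh\ge\sigma/(2\sqrt{2\beta})\ge p$ on the support. A point of $S$ with $\hat y=-s$ therefore has $|g-h|\ge p$. By (2), there are at most $2\alpha N/p\le pN/2$ such points. ∎

One call to Algorithm 2 produces a safe set, but may not reveal which of its two outputs is safe. A second call, inside each output, produces a set that we can certify.

*Proof of Theorem 1.6.* Maintain the set $U$ of points in the unit ball that have not yet been labeled. In each round, estimate $D(U)$ to within $\varepsilon/4$ from unlabeled data, and stop if the estimate is at most $\varepsilon/2$.

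Otherwise, run Algorithm 2 on $D$ conditioned on $U$, obtaining $C_{+1}$ and $C_{-1}$. For each $s$, run it again on $D$ conditioned on $U\cap C_s$. If this second call certifies $s$, give the label $s$ to its output $C'_s$. The final classifier abstains on all points that received no label.

Each conditioning event depends only on $x$ and on earlier samples, so it preserves the law of $z$ given $x$. Its mass is at least $\varepsilon p/32$. For small enough $c$, the conditional mass of points that are not clear is therefore at most $32c/(p\beta^5)\le\alpha/64$. So Lemma 3.4 applies to every call. Assume that all calls and estimates succeed.

By Part 3 of the lemma, every label assigned is correct at every point of its region. By Parts 2 and 4, some second call certifies its sign. By Part 1, applied twice, the resulting region contains at least a $p^2/64$ fraction of the mass of $U$. The algorithm therefore stops within $O(\beta^2\log(1/\varepsilon))$ rounds. At that point $D(U)\le3\varepsilon/4$, and the mass outside the unit ball is at most $\varepsilon/4$.

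Cap the number of rounds at this bound, and divide the failure probability among all calls and estimates.

**Query Complexity:** Each call makes $\tilde O(d\,\alpha^{-1}\lambda^{-2}\log(1/\delta'))$ queries, where $\delta'$ is its share of the failure probability and $\alpha^{-1}=O(d\beta^{5/2})$. Multiplying by the number of rounds gives the stated bound.

**Time Complexity:** Membership in each region can be tested efficiently. Every region from which we sample has mass at least $\varepsilon p/64$, so rejection sampling can be capped at polynomially many draws. All other steps take polynomial time. ∎

*Proof of Corollary 1.7.* For part 1, append a coordinate equal to $1$, and scale both the examples and $h$ into the unit ball. Every point is then clear with $\gamma=2^{-b}/(d+1)$.

For parts 2 and 3, write $h(x)=\langle v,x\rangle+b$ with $\|v\|=1$. Let $L=C(d/\varepsilon)^7$ for a large constant $C$. Replace $x$ by $(x,1)/(2L)$ and $h$ by $(v,b)/(1+|b|)$, and divide $z$ by $2L(1+|b|)$.

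Outside a set of mass $O(d/L)$, the original point satisfies $\|x\|\le L$ and $|h(x)|\ge1/L$. If $|b|>2L$, such a point also satisfies $|h(x)|\ge|b|/2$. In either case its new margin is at least $\gamma=1/(8L^3)$. Then $\beta=O(d\log L)$, and the excluded mass is at most $c\varepsilon/\beta^5$.

Under Massart noise all remaining points are clear, which proves part 2. Under Tsybakov noise, scaling down preserves sharpness, so they are clear with $\lambda=m\min(t_0,c\gamma/\beta^4)^a$. This is inverse polynomial in $d/\varepsilon$, which proves part 3. ∎
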